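# Minimal Actuator Placement Before and After the Transfer Is Known

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that every unit state transfer of a linear system with $n$ states can be performed with energy $E$ by $k$ actuators that are chosen for that transfer and make the system controllable. We ask how many actuators are needed when one placement must serve all transfers. For every fixed $s>1$, we prove that $O(k^2\log n)$ actuators serve all transfers with energy $sE$. The exponent 2 is optimal: for every $\delta>0$ and every finite horizon, there are unstable networks, with $n$ polynomial in $k$, that need $\Omega(k^{2-\delta})$ actuators. If the number of actuators must remain $k$, the worst-case increase in energy is a factor $\binom nk^{2+o(1)}$ as $k,n/k\to\infty$. In contrast, for a system matrix $A$ and a finite horizon $\tau$, $O(k(\|A\|\tau+\log n))$ actuators suffice with no increase in energy. Without a bound on $\|A\|\tau$, the gap can be a power of $n$ even for stable normal systems. Our upper bounds establish that these placements exist; we do not claim to compute them efficiently.

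## I. Introduction

A network that is controllable from a few nodes [1] may still require a prohibitive input energy [2]. Actuator placement therefore needs an energy criterion, and two kinds have been used. Criteria such as the smallest eigenvalue of the controllability Gramian, or the trace of its inverse, account for all state transfers together [2]–[4]. Tzoumas, Rahimian, Pappas and Jadbabaie [5] instead fix one transfer, and seek the fewest actuators that ensure controllability and perform this transfer within a budget.

Their formulation lets the designer see the transfer before placing the actuators. In this paper, we determine how much this knowledge can be worth. A particularly easy transfer can of course need very few actuators. Our question is whether *every* transfer can be easy on its own, while no small placement serves them all.

Specifically, suppose that $k$ actuators suffice for each transfer separately. We first show that $O(k^2\log n)$ actuators suffice for all transfers, if the budget is multiplied by any fixed $s>1$. The proof combines a determinant inequality for ellipsoids that cover a ball with a potential function on Gramians. We then show that the exponent 2 cannot be lowered. For this, we construct a real linear code with many sparse codewords, and realize it as an unstable network in which every node may be actuated. The same tools give the sharp exponent of the energy penalty when no actuators may be added.

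Finally, we show that a large gap requires many characteristic times of the system to fit within the horizon $\tau$. If $\|A\|\tau=O(\log n)$ and full actuation meets the budget for all transfers, then almost every transfer needs, up to a factor $O(\log n)$, as many actuators as all transfers together. To our knowledge, no earlier work bounds the gap between these two placement problems.

Section II states the problems and discusses related work. Section III presents the results, Section IV applies them to the networks of [5], and Section V lists open questions. The proofs are collected in the Appendix.

## II. Problem Formulation

*Notation.* Let $[n]\equiv\{1,\dots,n\}$. Norms are Euclidean or spectral, and $\log$ is the natural logarithm. For a symmetric matrix $X$, the matrix $X_+$ is obtained by replacing its negative eigenvalues with zero. For $\Delta\subseteq[n]$, $I_\Delta$ is the diagonal matrix whose diagonal is the indicator of $\Delta$. The orthogonal projection onto a subspace $W$ is $\Pi_W$. Fractions of unit vectors refer to the uniform measure on the sphere.

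### A. Actuator Placement Model

As in [5], we consider
$$\dot x(t)=Ax(t)+I_\Delta u(t),\qquad 0\le t\le\tau,$$
where $A\in\mathbb R^{n\times n}$, $n\ge2$, and $\Delta\subseteq[n]$ is the *actuator set*. The controllability Gramian is
$$\Gamma_\Delta\equiv\int_0^\tau e^{At}I_\Delta e^{A^\top t}\,dt .$$
We allow $\tau=\infty$ when $A$ is stable. If $\Delta\subseteq\Delta'$, then $\Gamma_\Delta\preceq\Gamma_{\Delta'}$.

We call $\Delta$ *controllable* if $\Gamma_\Delta\succ0$. In that case, a transfer with displacement $v=x(\tau)-e^{A\tau}x(0)$ has minimum energy $v^\top\Gamma_\Delta^{-1}v$. We normalize transfers so that $\|v\|=1$.

### B. The Two Placement Problems

Given a budget $E>0$, the problem of [5] is
$$\kappa(v,E)\equiv\min\{|\Delta|:\ \Gamma_\Delta\succ0,\ v^\top\Gamma_\Delta^{-1}v\le E\}.\tag{I}$$
Its counterpart for a placement that must serve every transfer is
$$K(E)\equiv\min\{|\Delta|:\ \lambda_{\min}(\Gamma_\Delta)\ge1/E\}.\tag{II}$$
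An infeasible problem has value $\infty$. We compare $K$ with the cost of the hardest single transfer,
$$\kappa(E)\equiv\max_{\|v\|=1}\kappa(v,E).$$

Clearly $\kappa(E)\le K(E)$, and the two are finite for the same $E$. For large $E$, both equal the optimum of the minimal controllability problem [1]. Geometrically, $\kappa(E)\le k$ says that the reachable ellipsoids of the controllable $k$-sets cover the unit ball, whereas (II) asks for one ellipsoid that contains it.

Earlier work treats the two kinds of criteria separately. Worst-case energy is studied in [2], and for freely designed input matrices in [6], [7]. Jadbabaie et al. [8] observe that reaching one particular target can need far fewer actuators than controllability, and prove hardness of approximation for that problem. The closest comparison we know is in experimental design with fractional weights. There, an E-optimal design whose smallest eigenvalue is simple is also optimal for the corresponding single direction [9].

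We do not use the supermodularity asserted in [5, Proposition 2]. Its proof treats matrix squaring as order preserving, and Olshevsky [10] showed that even the energy averaged over $v$ need not be supermodular.

## III. The Value of Knowing the Transfer

Throughout, $N\equiv\binom nk$, and $Q_S\equiv(E\Gamma_S)^{-1}$ for a controllable set $S$.

### A. One Placement for All Transfers

We first convert the covering property into a statement about a single set.

**Proposition 1 (Determinant Inequality).** *Let $1\le k<n$.*

*(a) If $\kappa(E)\le k$, then for every $X\succeq0$ there is a controllable $k$-set $S$ with $\det(I+XQ_S)\le N^2\det(I+X)$.*

*(b) If $\kappa(v,E)\le k$ for a fraction $p>0$ of the unit vectors $v$, then there is a controllable $k$-set $S$ with $\det(I+Q_S/n)\le e(N/p)^2$.*

Given a slack $s>1$, set
$$\theta\equiv s^{-1/4},\qquad X_\Delta\equiv(I-\sqrt s\,E\,\Gamma_\Delta)_+ .$$
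The matrix $X_\Delta$ records the directions that $\Delta$ serves poorly. The following construction first removes many of them at a time, and then treats the rest individually. It searches over $k$-sets, and is not a polynomial-time algorithm.

> **Algorithm 1.** Construction of a common placement.
>
> 1. Set $\Delta\leftarrow\emptyset$.
> 2. Repeat $\lceil4\log n/\log s\rceil$ times: add to $\Delta$ a controllable $k$-set $S$ that minimizes $\det(I+\theta(1-\theta)X_\Delta Q_S)$.
> 3. While $\lambda_{\min}(\Gamma_\Delta)<1/(sE)$: add to $\Delta$ a solution of (I) for a unit eigenvector $v$ of this eigenvalue.

**Theorem 1 (Quadratic Upper Bound).** *For any system, if $\kappa(E)\le k<n$ and $s>1$, then Algorithm 1 terminates and*
$$K(sE)\le\frac{k}{(1-s^{-1/4})^3}\left(2+\frac{12\log\binom nk}{\log s}\right).$$

For fixed $s$, this is $O(k^2\log n)$, with no dependence on $A$, $\tau$ or $E$. Since also $K(2E)\le n$, the ratio $K(2E)/\kappa(E)$ is $O(\sqrt{n\log n})$ whenever $\kappa(E)$ is finite.

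### B. Optimality of the Exponent

**Definition 1 (Covering Code).** Let $Y\in\mathbb R^{D\times P}$ and $Z\in\mathbb R^{d\times P}$. For $S\subseteq[P]$, let $C_S$ be the space of vectors in $\ker Y$ that are supported on $S$. We call $(Y,Z)$ an *$(h,H,\epsilon)$-code* if:

- **(C1)** for every unit $y\in\mathbb R^d$, some $c\in\ker Y$ with at most $h$ nonzero entries satisfies $\|Zc-y\|<\epsilon$;
- **(C2)** $ZC_S\ne\mathbb R^d$ whenever $|S|\le H$.

**Proposition 2 (Realization).** *Given an $(h,H,\epsilon)$-code, an integer $n\ge P+D+2d+1$, and a finite $\tau>0$, there are $A\in\mathbb R^{n\times n}$, with $-A$ stable, and $E>0$ such that*
$$\kappa(E)\le h+d+1,\qquad K\big(E/(3\epsilon^2)\big)\ge H+d+2 .$$

A sparse linear equation is also placed in the couplings of a network in [8]. The additional difficulty here is that every target in $\mathbb R^n$, including those that move auxiliary nodes, must meet the budget.

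**Proposition 3 (Existence of Codes).** *Let $b,\ell,g,d,q$ be positive integers with $dg\le b^\ell$ and $q\ge2^{10}((4b)^\ell d)^2$. There is an $(h,H,\epsilon)$-code, with $Z$ having $d$ rows, such that*
$$h\le\tfrac87(8b)^\ell,\qquad H=(4b)^\ell d-1,\qquad \epsilon=2\sqrt d\,q^{-bg},\qquad P,D\le hq^b .$$

The construction encodes labels by linear equations, as in [11], and uses the unique-neighbor principle of expander codes [12]. Its main step bounds the support of a whole subspace of codewords, that is, a generalized Hamming weight [13].

**Theorem 2 (Lower Bound).** *Let $n>k\ge2$, write $n=k^a$, and let $s>1$ and $0<\tau<\infty$. There are $A\in\mathbb R^{n\times n}$, with $-A$ stable, and $E>0$ such that $\kappa(E)\le k$ and*
$$K(sE)\ge\max\left\{k,\ \ 2^{-11}\,k^{\,2-6/\log_2a}\,\frac{\log n}{\log(ns)}\right\}.$$

For fixed $s$ and fixed $a\ge2^{6/\delta}$, this gives $K(sE)=\Omega(k^{2-\delta})$ on networks of polynomial size. If $a\ge k^\delta$ and $s\ge n$, Theorems 1 and 2 agree up to a factor that depends only on $\delta$. In that range, the worst case of $K(sE)$ is
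$$\Theta\big(k+k^2\log n/\log s\big).$$

### C. Keeping the Number of Actuators

One may instead pay for not knowing the transfer entirely in energy.

**Theorem 3 (Energy Penalty).** *For any system, $\kappa(E)\le k<n$ implies $K(enN^2E)\le k$. Conversely, for $k\ge5$, $n\ge8k$ and finite $\tau$, there are a system with $n$ states and a budget $E$ such that*
$$\kappa(E)\le k,\qquad K\big(\tfrac1{12}\lfloor n/(4k)\rfloor^{2k-8}E\big)>k .$$
*Hence the worst-case penalty is $\binom nk^{2+o(1)}$ as $k\to\infty$ and $n/k\to\infty$.*

### D. The Role of the Horizon

A much smaller gap holds when $\|A\|\tau$ is moderate. It needs no slack, and only a small fraction of the transfers has to be easy.

**Theorem 4 (Bounded Dynamics).** *Let $\tau<\infty$, $L\equiv\|A\|\tau$ and $K(E)<\infty$. Let $k\ge1$ be an integer such that $\kappa(v,E)\le k$ for at least a fraction $n^{-k}$ of the unit vectors $v$. Then*
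$$K(E)\le(4L+3\log n+11)\,k .$$
*For bounded $L$, the factor improves to $O(\log n/\log\log n)$.*

Stability and normality cannot replace the bound on $L$.

**Theorem 5 (Damped Oscillators).** *There is an absolute constant $c>0$ with the following property. For every $\tau\in(0,\infty]$ and infinitely many $n$, there are $A\in\mathbb R^{n\times n}$ with $A+A^\top=-2I$, and $E>0$, such that $\kappa(E)<\infty$ and*
$$K(n^cE)\ge n^c\,\kappa(E).$$

## IV. Examples and Discussion

### A. The Integrator Chain

The chain of [5], extended to $n$ nodes, has $\|A\|\le2$. At the unit horizon used there, Theorem 4 gives $K(E)\le(3\log n+19)\kappa(E)$.

It also gives a statement about typical transfers. If $K(E)$ is finite and $k<K(E)/(3\log n+19)$, then less than a fraction $n^{-k}$ of the transfers can be served by $k$ actuators, even when each transfer receives its own optimal placement.

### B. Erdős–Rényi Random Networks

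The random networks of [5] have edge probability $2\log n/n$ and standard normal weights. Each absolute row or column sum $\Sigma$ satisfies $\mathbb Ee^\Sigma\le n^5$. By Markov's inequality and a union bound, all these sums are at most $7\log n$ with probability tending to one, and so is the spectral norm. The stabilizing shift used in [5] multiplies this bound by at most $2.1$.

Thus, at any fixed finite horizon, $K(E)=O(\kappa(E)\log n)$ for all feasible $E$, with probability tending to one. The simulations in [5] use an infinite horizon, to which Theorem 1 applies but Theorem 4 does not.

The networks behind Theorems 2 and 5 are quite different from these examples. The former are feedforward networks with unstable self-loops and large gains. The latter have widely separated frequencies.

## V. Concluding Remarks

With a fixed energy slack, $k$ transfer-specific actuators can always be replaced by $O(k^2\log n)$ common ones, and the exponent 2 is optimal over all linear systems. For $\|A\|\tau=O(\log n)$, the loss is at most logarithmic and no slack is needed.

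Three questions remain open. We do not know the optimal exponent of $k$ for stable systems, whether the factor $\log n$ in $k^2\log n$ is needed at constant slack, or whether the ratio $K(2E)/\kappa(E)$ can be as large as $n^{1/2-o(1)}$.

## Appendix: Proofs of the Main Results

### A. Proposition 1

Let $\xi$ be a centered Gaussian vector with covariance $X$. For $Q\succeq0$, we have $\mathbb Ee^{-\xi^\top Q\xi/2}=\det(I+XQ)^{-1/2}$.

Adding actuators preserves feasibility. Under the hypothesis of (a), every $\xi$ therefore satisfies $\xi^\top Q_S\xi\le\|\xi\|^2$ for some controllable $k$-set $S$. Summing over these sets gives
$$\sum_Se^{-\xi^\top Q_S\xi/2}\ge e^{-\|\xi\|^2/2}.$$
Taking expectations proves (a), since the sum has at most $N$ terms.

For (b), take $X=I/n$. The inequality holds whenever $\kappa(\xi/\|\xi\|,E)\le k$. This event has probability $p$ and is independent of $\|\xi\|$. Hence
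$$\sum_S\det(I+Q_S/n)^{-1/2}\ge p(1+1/n)^{-n/2}\ge pe^{-1/2}.\qquad\blacksquare$$

### B. Theorem 1

Let $\Phi(\Delta)\equiv\operatorname{tr}X_\Delta$. Then $0\preceq X_\Delta\preceq I$ and $\Phi(\emptyset)=n$.

Consider a step $\Delta'=\Delta\cup S$ with $S$ controllable, and let $\Pi$ project onto the range of $X_{\Delta'}$. Since $\Gamma_{\Delta'}\succeq\Gamma_\Delta$,
$$\Phi(\Delta')=\operatorname{tr}\Pi(I-\sqrt sE\Gamma_{\Delta'})\le\operatorname{tr}\Pi(I-\sqrt sE\Gamma_\Delta)\le\operatorname{tr}\Pi X_\Delta.\tag{1}$$
Moreover,
$$Q_S\succeq Q_{\Delta'}\succeq\theta^{-2}\Pi.\tag{2}$$

*Step 2 of the algorithm.* Put $\beta=\theta(1-\theta)$, so that $1+\beta\theta^{-2}=1/\theta$. The eigenvalues of $X_\Delta^{1/2}\Pi X_\Delta^{1/2}$ lie in $[0,1]$. By concavity of the logarithm, (2) and Proposition 1(a),
$$\begin{aligned}\log(1/\theta)\operatorname{tr}\Pi X_\Delta&\le\log\det\big(I+\beta\theta^{-2}X_\Delta^{1/2}\Pi X_\Delta^{1/2}\big)\\&\le\log\det(I+\beta X_\Delta Q_S)\le2\log N+\beta\Phi(\Delta).\end{aligned}$$
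Let $\zeta=\log N/\log s$. Using (1) and $\log(1/\theta)\ge1-\theta$, we obtain
$$\Phi(\Delta')\le\theta\Phi(\Delta)+8\zeta .$$
Thus Step 2 ends with $\Phi\le1+8\zeta/(1-\theta)$. Since $n\le N$, it has at most $1+4\zeta$ rounds.

*Step 3 of the algorithm.* The chosen $v$ is an eigenvector of $X_\Delta$ with eigenvalue greater than $1-\theta^2$. Also $v^\top Q_Sv\le1$, so (2) gives $v^\top\Pi v\le\theta^2$. By (1),
$$\Phi(\Delta)-\Phi(\Delta')\ge\operatorname{tr}(I-\Pi)X_\Delta\ge(1-\theta^2)^2\ge(1-\theta)^2 .$$

As $\Phi\ge0$, the total number of rounds is at most
$$1+4\zeta+\frac{1+8\zeta/(1-\theta)}{(1-\theta)^2}\le\frac{2+12\zeta}{(1-\theta)^3}.$$
Each round adds at most $k$ actuators. $\blacksquare$

### C. Proposition 2

Append zero rows to $Y$ so that $n=P+D+2d+1$. By compactness, finitely many vectors $c$ suffice in (C1).

For each $S$ with $|S|\le H$, (C2) provides a unit vector $y_S\perp ZC_S$. The restriction of $Z^\top y_S$ to $S$ is then orthogonal to the kernel of the submatrix of $Y$ with columns $S$. Hence there is $\mu_S\in\mathbb R^D$ with
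$$(Z^\top y_S+Y^\top\mu_S)_i=0\qquad(i\in S).\tag{3}$$

*An auxiliary stable system.* Let $F$ be the matrix of the following system, whose blocks $z,p,w,r,x$ have dimensions $1,P,D,d,d$:
$$\begin{aligned}\dot z&=-(1+\eta)z,\\ \dot p&=-(I+\eta\Lambda_1)p+\eta f_1z,\\ \dot w&=-(I+\eta\Lambda_2)w+\gamma Yp+\eta f_2z,\\ \dot r&=-r,\\ \dot x&=-x+\gamma Zp+\rho r .\end{aligned}$$
Here $\operatorname{diag}(\Lambda_1,\Lambda_2)=\operatorname{diag}(2,3,\dots,P+D+1)$. We will choose $\rho>0$, then $\gamma>0$, and then $\eta\in(0,1]$. The $(p,w)$ block has distinct real eigenvalues, so we can take a unit vector $f=(f_1,f_2)$ that is orthogonal to none of its left eigenvectors.

Let $\Delta_0$ consist of the $d+1$ nodes of $z$ and $r$. No other node influences them, so every controllable set contains $\Delta_0$. Conversely, suppose that a left eigenvector of $F$ vanishes on $\Delta_0$. The $r$-columns of the eigenvector equation force its $x$-part to vanish. Its $(p,w)$-part is then a left eigenvector of that block, and the $z$-column makes it orthogonal to $f$. This is a contradiction, so $\Delta_0$ is controllable by the Popov–Belevitch–Hautus test.

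Let $G_\Delta$ be the infinite-horizon Gramian of $F$. Write $\hat y$ for the state with $x=y$ and all other blocks zero.

*Small sets miss a target.* Let $\Delta$ be a controllable set whose $p$-nodes form a set $S$ with $|S|\le H$. Let $\xi$ have $x$-part $y_S$, $w$-part $\mu_S$, and other parts zero.

At $\eta=0$, the vector $e^te^{F^\top t}\xi$ has the same $x$-, $w$- and $z$-parts as $\xi$. Its $r$-part is $t\rho y_S$, and its $p$-part is $t\gamma(Z^\top y_S+Y^\top\mu_S)$. By (3),
$$\xi^\top G_\Delta\xi\le\rho^2/4+(1+\|\mu_S\|^2)/2\qquad\text{at }\eta=0 .$$
Fix $\rho$ so that the right side is less than $\rho^2/3$ for every such $S$. For any fixed $\gamma$, continuity gives $\xi^\top G_\Delta\xi<\rho^2/3$ for all small $\eta$, uniformly in the unit vector $f$. Since $\xi^\top\hat y_S=1$, the Cauchy–Schwarz inequality yields
$$\hat y_S^\top G_\Delta^{-1}\hat y_S>3/\rho^2.\tag{4}$$

*Each target has a small set.* Given a unit $y$, take $c$ from (C1), and let $\Delta$ consist of $\Delta_0$ and the $p$-nodes in the support of $c$. On $(-\infty,0]$, the function $\psi(t)=-4te^t$ satisfies
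$$\psi(0)=0,\qquad\int e^t\psi\,dt=1,\qquad\int(\dot\psi+\psi)^2dt=8 .$$
Inputs on $\Delta$ can impose $p=\psi c/\gamma$ and $r=\psi(y-Zc)/\rho$. Then $z=w=0$, because $Yc=0$, and $\dot x=-x+\psi y$. The state at time zero is $\hat y$.

The input energy is at most $8\epsilon^2/\rho^2+C/\gamma^2$, where $C$ does not depend on $y$, $\gamma$ or $\eta\le1$. Fix $\gamma$ so large that
$$\hat y^\top G_\Delta^{-1}\hat y\le8.5\,\epsilon^2/\rho^2,\qquad|\Delta|\le h+d+1.\tag{5}$$
Then fix $\eta>0$ so that (4) holds.

*From the targets $\hat y$ to all targets.* Let $Rv\equiv\hat y$, where $y$ is the $r$-part of $v$. In the free motion of $F$, the blocks $z,p,w$ are $O(e^{-(1+\eta)t})$, the block $r$ is $O(e^{-t})$, and $x(t)=\rho te^{-t}r(0)+O(e^{-t})$. Therefore
$$\frac{e^T}{\rho T}\,e^{FT}\to R\qquad(T\to\infty).$$
Set $A=-(T/\tau)F$. Its Gramian is
$$\Gamma_\Delta=(\tau/T)\,e^{-FT}G_\Delta(T)\,e^{-F^\top T},$$
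where $G_\Delta(T)$ is the Gramian of $F$ on $[0,T]$. With $\nu=\tau e^{2T}/(\rho^2T^3)$, it follows that
$$\nu\,\Gamma_\Delta^{-1}\to R^\top G_\Delta^{-1}R$$
for each of the finitely many controllable sets.

Take $T$ large and $E=9\epsilon^2/(\rho^2\nu)$. Since $\|Rv\|\le\|v\|$, (5) gives $\kappa(E)\le h+d+1$. A controllable set with at most $H+d+1$ nodes has at most $H$ $p$-nodes. By (4), it needs energy greater than $3/(\rho^2\nu)=E/(3\epsilon^2)$ for the unit vector whose $r$-part is $y_S$. $\blacksquare$

### D. Proposition 3

*Hash functions.* Say that a function $\phi$ *isolates* $z$ in a set $U\ni z$ if $\phi(z')\ne\phi(z)$ for every other $z'\in U$. We claim that there are functions $\phi_1,\dots,\phi_{8b}:[q]^b\to[q]$ with the following property:

$(\ast)$ Every nonempty $U\subseteq[q]^b$ with $|U|\le H$ has an element that at least $4b$ of the functions isolate.

Choose all function values independently and uniformly. If a set $U$ of size $j$ violates $(\ast)$, then more than $4bj$ of its $8bj$ values are involved in collisions. When the values are revealed in a fixed order, at least $2bj$ of them repeat an earlier value of the same function. Each repetition has conditional probability at most $H/q$. Thus $(\ast)$ fails with probability at most
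$$\sum_{j\ge1}q^{bj}\,2^{8bj}(H/q)^{2bj}\le\sum_{j\ge1}4^{-bj}<1 .$$

*The matrix $Y$.* For $0\le j\le\ell$, a *gate* of level $j$ is a pair of words $(\sigma,\pi)\in[8b]^j\times[b]^{\ell-j}$. The number of gates is
$$h=\sum_{j=0}^\ell(8b)^jb^{\ell-j}\le\tfrac87(8b)^\ell .$$
There is one column $(\sigma,\pi;z)$ for each gate and each *label* $z\in[q]^b$, so $P=hq^b$. The equations $Yc=0$ are
$$\sum_{z:\ \phi_\alpha(z)=u}c(\sigma,i\pi;z)=\sum_{z:\ z_i=u}c(\sigma\alpha,\pi;z),\tag{6}$$
for every gate $(\sigma\alpha,\pi)$ of positive level, every $i\in[b]$ and every $u\in[q]$. Here $\alpha\in[8b]$, and juxtaposition denotes concatenation. There are $D\le hbq\le hq^b$ equations.

Any labeling of the level-0 gates extends to all gates by the rule
$$z(\sigma\alpha,\pi)_i=\phi_\alpha\big(z(\sigma,i\pi)\big).$$
The indicator vector of this labeling satisfies (6) and has $h$ nonzero entries.

*The matrix $Z$ and (C1).* Let $B=q^b$, and fix a bijection $\chi:[q]^b\to\{0,\dots,B-1\}$. Select distinct level-0 gates $G_{ij}$ for $i\in[d]$ and $j\in[g]$, which is possible because $dg\le b^\ell$. Define
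$$(Zc)_i=\sum_{j=1}^g\sum_zB^{-j}\big(2\chi(z)-B+1\big)\,c(G_{ij};z).$$
As the labeling varies, the coordinates of $Zc$ range independently over the midpoints of $B^g$ equal subintervals of $[-1,1]$. Every unit vector is therefore within $\sqrt dB^{-g}<\epsilon$ of some $Zc$.

*Property (C2).* Fix $S$ with $|S|\le H$. For a word $\sigma$, let $S_\sigma$ consist of the columns in $S$ whose first index is exactly $\sigma$. Let $\operatorname{rk}(\sigma)$ be the dimension of the restriction of $C_S$ to $S_\sigma$. We claim that, for $|\sigma|<\ell$,
$$\sum_{\alpha\in[8b]}\operatorname{rk}(\sigma\alpha)\ge4b\operatorname{rk}(\sigma).\tag{7}$$

Order $S_\sigma$ gate by gate. Within each gate, apply $(\ast)$ repeatedly to the labels not yet listed. Each column then has at least $4b$ *good* indices $\alpha$, for which its label and the label of any later column of the same gate have different values under $\phi_\alpha$.

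Take a basis $c_1,c_2,\dots$ of the restriction of $C_S$ to $S_\sigma$ in echelon form, so that the first nonzero entries occur at strictly increasing columns $e_1,e_2,\dots$. Fix $\alpha$. If $\alpha$ is good for $e_j$, let $f_j$ be the left side of (6) for the gate of $e_j$, with $u$ equal to the value of $\phi_\alpha$ at the label of $e_j$.

On $C_S$, the functional $f_j$ involves only $e_j$ and earlier columns. Hence $f_j(c_j)\ne0$, and $f_j(c_{j'})=0$ for $j'>j$. These functionals are thus linearly independent on $C_S$. By (6), each depends only on the restriction to $S_{\sigma\alpha}$. So $\operatorname{rk}(\sigma\alpha)$ is at least the number of $j$ for which $\alpha$ is good for $e_j$. Summing over $\alpha$ proves (7).

The matrix $Z$ reads only level 0. Iterating (7), we get
$$|S|\ge\sum_{|\sigma|=\ell}\operatorname{rk}(\sigma)\ge(4b)^\ell\operatorname{rk}(\emptyset)\ge(4b)^\ell\dim ZC_S .$$
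Since $|S|<(4b)^\ell d$, we conclude that $\dim ZC_S<d$. $\blacksquare$

### E. Theorem 2

Set
$$\ell=\left\lceil\frac{\log k}{\log a}\right\rceil,\qquad g=\left\lceil\frac{4\log s}{\log n}\right\rceil,\qquad M=\frac{k^2}{8\cdot64^\ell g}.$$
Then $64^\ell\le64k^{6/\log_2a}$ and $g\le4\log(ns)/\log n$. It therefore suffices to obtain $K(sE)\ge\max\{k,M\}$.

If $M\le k$, split the nodes into $k$ disjoint directed chains, with self-loops of weight 1. A set is controllable exactly when it contains the $k$ heads, so any sufficiently large $E$ works.

Suppose that $M>k$, that is, $k>8\cdot64^\ell g$. Choose
$$b=\left\lfloor\tfrac18(k/2)^{1/\ell}\right\rfloor,\qquad d=\lfloor b^\ell/g\rfloor,\qquad q=\left\lfloor(n/(3k))^{1/b}\right\rfloor .$$
Then $b\ge8$, and
$$(8b)^\ell\le k/2,\qquad b^\ell\ge\frac{k}{2\cdot16^\ell}\ge g,\qquad d\ge\frac{b^\ell}{2g}.$$

Also $a\ge k^{1/\ell}\ge8b$, so $n/(3k)\ge n^{7/8}\ge k^{7b}$. Hence $q\ge k^7\ge2^{10}k^4$. As $(4b)^\ell d\le k^2$, Proposition 3 applies. Since $\lfloor x\rfloor\ge\sqrt x$ for $x\ge2$, we also have $n^{1/4}\le q^b\le n/(3k)$.

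The resulting code satisfies $h+d+1\le2(8b)^\ell\le k$ and $P+D+2d+1\le3kq^b\le n$. Moreover,
$$\frac1{3\epsilon^2}=\frac{q^{2bg}}{12d}\ge q^{bg}\ge n^{g/4}\ge s .$$
Proposition 2 now gives $\kappa(E)\le k$ and
$$K(sE)\ge(4b)^\ell d\ge4^\ell b^{2\ell}/(2g)\ge M.\qquad\blacksquare$$

### F. Theorem 3

Proposition 1(b) with $p=1$ gives a $k$-set with $1+\|Q_S\|/n\le eN^2$. This proves the upper bound.

For the lower bound, put $h=k-3$, $d=2$ and $B=\lfloor n/(4k)\rfloor\ge2$. The columns are the pairs of integers $(j,u)$ with $-h\le j<h$ and $|u|<B$. The *class* of $(j,u)$ is $j\bmod h$. Let the $h-1$ equations $Yc=0$ say that $c$ has the same sum on every class, and let
$$Zc=\Big(\sum_{\text{class }0}c(j,u),\ \ \sum_{j,u}uB^jc(j,u)\Big).$$

If $x$ is written with signed base-$B$ digits in $h$ consecutive positions of the range $-h\le j<h$, then the indicator of its digits lies in $\ker Y$ and is mapped to $(1,x)$.

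Let $y$ be a unit vector. If $|y_2|<B^h|y_1|$, truncating the expansion of $y_2/y_1$ gives such an $x$ with
$$|x-y_2/y_1|\le B^{1-h}\max\{1,|y_2/y_1|\}.$$
Multiplying its indicator by $y_1$ gives $\|Zc-y\|\le B^{1-h}$. Otherwise $|y_1|\le B^{-h}$, and we take $c(0,1)=y_2$, $c(0,0)=-y_2$ and all other entries zero, for which $Zc=(0,y_2)$. Thus (C1) holds with $\epsilon=2B^{1-h}$.

A set $S$ of at most $h$ columns either misses a class or has exactly one column in each class. In the first case $(Zc)_1=0$ on $C_S$, and in the second $\dim C_S=1$. Thus (C2) holds with $H=h$.

Finally, $P+D+5\le4kB\le n$. Proposition 2 gives $\kappa(E)\le k$ and $K(B^{2k-8}E/12)\ge k+1$.

When $k,n/k\to\infty$, the logarithms of both energy factors are $(2+o(1))k\log(n/k)=(2+o(1))\log N$. $\blacksquare$

### G. Theorem 4

We show that $K(E)\le(r+6)k$ for every integer $r\ge1$ such that
$$432\,n^5e^{4L}\big(eL/(2r)\big)^{2r}\le1.\tag{8}$$
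The choice $r=\lceil4L+3\log n+4\rceil$ satisfies (8), because then $eL/(2r)\le1/e$. For bounded $L$, some $r=O(\log n/\log\log n)$ satisfies it. Since $K(E)\le n$, we may assume that $(r+6)k<n$.

*Few eigenvalues are very small.* Proposition 1(b) gives a controllable $k$-set $S$ with $\det(I+Q_S/n)\le en^{4k}$. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $\Gamma_S$. As $(1+n)^{5k}>en^{4k}$,
$$\lambda_{5k}\ge1/(n^2E).\tag{9}$$

*The eigenvalues grow quickly.* We use a Cayley transform, as in the decay bounds for Lyapunov equations [14]. Let $\beta=(L+2r)/(2\tau)$ and $\tilde A=A-\beta I$, and let $\tilde\Gamma$ be the Gramian of $\tilde A$ and $S$ on $[0,\tau]$. Then
$$e^{-L-2r}\Gamma_S\preceq\tilde\Gamma\preceq\Gamma_S,\qquad\tilde A\tilde\Gamma+\tilde\Gamma\tilde A^\top\succeq-I_S .$$
With $R=2\beta I-A$, the second inequality gives
$$R\tilde\Gamma R^\top-A\tilde\Gamma A^\top=-2\beta(\tilde A\tilde\Gamma+\tilde\Gamma\tilde A^\top)\preceq2\beta I_S .$$
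Thus $\tilde\Gamma$ is bounded above by $U\tilde\Gamma U^\top$ plus a matrix of rank $k$, where $U=R^{-1}A$ and $\|U\|\le L/(2r)$. By Weyl's inequality, the increasingly ordered eigenvalues of $\tilde\Gamma$ satisfy $\tilde\lambda_j\le\|U\|^2\tilde\lambda_{j+k}$. Applying this $r$ times, with $d=(r+5)k$, we find
$$\lambda_{5k}\le e^L\big(eL/(2r)\big)^{2r}\lambda_d.\tag{10}$$

*The remaining directions are actuated directly.* Let $W$ be spanned by the first $d$ eigenvectors of $\Gamma_S$. Following the maximal-volume principle [15], choose a set $S'$ of $d$ rows of a basis matrix of $W$ with the largest absolute determinant. By Cramer's rule, every row is a combination of these rows with coefficients in $[-1,1]$. Hence $\|w\|\le n\|I_{S'}w\|$ for all $w\in W$.

Let $\xi$ be a unit vector and $\delta=1/(3n)$. If $\|\Pi_{W^\perp}\xi\|\ge\delta$, then $\xi^\top\Gamma_S\xi\ge\delta^2\lambda_d$. Otherwise,
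$$\|I_{S'}\xi\|\ge(1-\delta)/n-\delta\ge\delta .$$
For $0\le t\le\delta\tau/(4(1+L))$, we have $\|e^{A^\top t}-I\|\le\delta/2$. In the second case, therefore,
$$\xi^\top\Gamma_{S'}\xi\ge\frac{\delta^3\tau}{16(1+L)} .$$
Since $\lambda_d\le\tau e^{2L}$, both cases give
$$\xi^\top\Gamma_{S\cup S'}\xi\ge\frac{\lambda_d}{432n^3e^{3L}}\ge\frac1E,$$
where the last step uses (8)–(10). Finally, $|S\cup S'|\le(r+6)k$. $\blacksquare$

### H. Theorem 5

Apply Proposition 3 with $b=4$, $g=1$, $d=4^\ell$ and $q=2^{10}64^{2\ell}$. Then
$$H/(3h)\ge2^\ell/4,\qquad1/(50\epsilon^2)\ge2^\ell .$$
Let $R=\lceil H/\epsilon^2\rceil$ and $m=P+dR$. We construct a system with $n=2m(m+1)$ states such that
$$\kappa(E)\le3hm,\qquad K\big(E/(50\epsilon^2)\big)>Hm.\tag{11}$$
Since $n\le C^\ell$ for an absolute constant $C$, this proves the theorem.

*One block.* As in [8], we replicate coordinates to make their direct actuation ineffective. Write $\mathbb R^m=\mathbb R^P\times(\mathbb R^d)^R$, and define
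$$\iota y=(0;y,\dots,y)/\sqrt R,\qquad W=\iota\mathbb R^d,\qquad\mathcal F=\{(\gamma c;0)+\iota Zc:\ Yc=0\},$$
$$M=\epsilon^2\Pi_W+\Pi_{W^\perp}+\Lambda\Pi_{\mathcal F}.$$
For $\gamma$ large, and then $\Lambda$ large, we claim the following.

- **(a)** For each $S\subseteq[m]$ with $|S|\le H$, some unit vector $\xi$ vanishes on $S$ and satisfies $\xi^\top M\xi\le4\epsilon^2$.
- **(b)** Every $v\in\mathbb R^m$ can be written as $c'+M^{1/2}u$, where $c'$ has at most $h$ nonzero entries, $\|u\|\le2\|v\|$, and $\|c'\|\le C'\|v\|$ with $C'$ independent of $v$.

For (a), take $y$ and $\mu$ from (3) for the set $S\cap[P]$. Let $\alpha\ge1-\epsilon^2$ be the fraction of the $R$ copies of $\mathbb R^d$ that $S$ does not meet. Starting from $\iota y$, erase the copies that $S$ meets, and set the first component to $-\alpha(Z^\top y+Y^\top\mu)/\gamma$.

The resulting vector $\xi$ vanishes on $S$, is orthogonal to $\mathcal F$, and satisfies $\Pi_W\xi=\alpha\iota y$. For large $\gamma$, also $\|\xi-\iota y\|^2\le2\epsilon^2$. Hence $\xi^\top M\xi\le3\epsilon^2$, while $\|\xi\|^2\ge\alpha\ge3/4$. Normalizing proves (a).

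For (b), write $v=\iota y+v^\perp$ with $v^\perp\perp W$. Scale one of finitely many vectors from (C1) to obtain $c$ with $\|Zc-y\|\le\epsilon\|y\|$, and put $c'=-(\gamma c;0)$. Then
$$v-c'=\big[(\gamma c;0)+\iota Zc\big]+\big[\iota(y-Zc)+v^\perp\big].$$
Because $M\succeq\epsilon^2\Pi_W+\Pi_{W^\perp}$, the image of the second bracket under $M^{-1/2}$ has norm at most $\|v\|$. The first bracket lies in $\mathcal F$, so $M^{-1/2}$ multiplies its norm by at most $\Lambda^{-1/2}$. This proves (b) for large $\Lambda$.

*Many blocks with shared actuators.* Take $m+1$ copies of $\mathbb R^m$, numbered $0,\dots,m$. Let $\Omega$ be the skew-symmetric matrix whose only nonzero blocks are $\Omega_{j0}=-\Omega_{0j}=M^{1/2}$ for $j\ge1$.

As $\eta\to0$, the orthogonal matrix $U=e^{\eta\Omega}$ has $U_{00}=I+O(\eta^2)$ and, for $j,j'\ge1$,
$$U_{j0}=\eta M^{1/2}+O(\eta^2),\qquad U_{jj'}=\delta_{jj'}I+O(\eta^2).\tag{12}$$
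Let $U_j$ be its $j$-th block row, let $J=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$, and set
$$A=-I+\omega\sum_{j=0}^m(j+1)\,U_j^\top U_j\otimes J .$$
Then $A+A^\top=-2I$, and $e^{At}=e^{-t}\sum_jU_j^\top U_j\otimes e^{(j+1)\omega tJ}$.

The nodes are pairs $(i,a)$ with $i\in[m(m+1)]$ and $a\in\{1,2\}$. For a set $\Delta$ of nodes, let $\Sigma$ be the set of its first indices, and put $G_j=U_jI_\Sigma U_j^\top$. Let $c_\tau=\frac12\int_0^\tau e^{-2t}dt$.

As $\omega\to\infty$, the oscillating terms of the Gramian vanish by the Riemann–Lebesgue lemma. Each index in $\Sigma$ occurs once or twice in $\Delta$, so the limit $\bar\Gamma_\Delta$ satisfies
$$c_\tau\bigoplus_jG_j\otimes I_2\ \preceq\ (U\otimes I_2)\,\bar\Gamma_\Delta\,(U\otimes I_2)^\top\ \preceq\ 2c_\tau\bigoplus_jG_j\otimes I_2.\tag{13}$$

Given a unit target, let $v_{ja}\in\mathbb R^m$ be its components after multiplication by $U\otimes I_2$. Let $\Sigma$ consist of block 0 and, in each block $j\ge1$, the supports of the two vectors $c'$ that (b) gives for $v_{j1}$ and $v_{j2}$. Take $\Delta=\Sigma\times\{1\}$, so that $|\Delta|\le3hm$.

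For small $\eta$, every $G_j$ is positive definite and $G_0\succeq I/2$. For $j\ge1$, (b) and (12) give
$$v_{ja}=U_{jj}c'+U_{j0}u',\qquad\|u'\|\le(2/\eta+O(1))\|v_{ja}\| .$$
Hence
$$v_{ja}^\top G_j^{-1}v_{ja}\le\|c'\|^2+\|u'\|^2\le(4+O(\eta))\,\eta^{-2}\|v_{ja}\|^2 .$$
By (13), the limiting energy of the target is at most $4.5/(c_\tau\eta^2)$ for small $\eta$, uniformly in the target.

Conversely, if $|\Delta|\le Hm$, then $\Sigma$ has at most $H$ coordinates in some block $j\ge1$. By (a) and (12), $\lambda_{\min}(G_j)\le(4\epsilon^2+O(\eta))\eta^2$. Thus $\lambda_{\min}(\bar\Gamma_\Delta)\le9c_\tau\epsilon^2\eta^2$ for small $\eta$.

Fix such an $\eta$, and set $E=5/(c_\tau\eta^2)$. There are finitely many actuator sets, so (11) holds for all sufficiently large $\omega$. $\blacksquare$
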